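# Sharp condition number bounds for the sequential and parallel rational Arnoldi algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rational Arnoldi algorithm orthogonalizes a basis $W$ whose conditioning depends on free parameters, the continuation pairs. For the sequential algorithm with near-optimal pairs, computed from predictions with scaled errors at most $\varepsilon_j<1$, Berljafa and Güttel proved that $\kappa(W)\le\prod_j(1+\varepsilon_j)/(1-\varepsilon_j)$. Under the same hypotheses we determine the exact worst-case values of both extreme singular values of $W$, and of its optimally column-scaled condition number. The latter is $\Delta+\sqrt{\Delta^2-1}$ with $\Delta=\prod_j(1-\varepsilon_j^2)^{-1/2}$. Omitting the scaling costs at most the single factor $\max_j\sqrt{(1+\varepsilon_j)/(1-\varepsilon_j)}$. For the parallel algorithm we show that suitably scaled locally optimal pairs minimize $\kappa(W)$ globally, and we bound the worst-case effect of inexact predictions from both sides. For poles outside the closed unit disk we also find the least condition number attainable with any contraction. All results concern exact arithmetic.

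**Key words.** rational Krylov, continuation pair, condition number, parallelization

## 1. Introduction

Rational Krylov spaces are used for eigenvalue computations, model order reduction, and the approximation of matrix functions. For a matrix $A\in\mathbb C^{N,N}$, a unit vector $b\in\mathbb C^N$, and poles $\xi_j=\mu_j/\nu_j\in\overline{\mathbb C}\setminus\Lambda(A)$, $j=1,\dots,m$, they are given by
$$\mathcal Q_j=\{\pi(A)q_j(A)^{-1}b:\pi\in\mathcal P_j\},\qquad q_j(z)=\prod_{i=1}^j(\nu_iz-\mu_i),$$
where $\mathcal P_j$ denotes the polynomials of degree at most $j$. We always assume that $m\ge1$ and that $b,Ab,\dots,A^mb$ are linearly independent, so that $\dim\mathcal Q_j=j+1$.

Ruhe's rational Arnoldi algorithm [14] generates a basis $W=[w_0\ w_1\ \cdots\ w_m]$ of $\mathcal Q_m$, with $w_0=b$, by solving shifted linear systems, and applies the Gram–Schmidt procedure to it. One therefore wants $\kappa(W)=\sigma_{\max}(W)/\sigma_{\min}(W)$ to be small. As Gram–Schmidt is insensitive to column scaling, the quantity
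$$\kappa_*(W)=\min\{\kappa(WD):D\text{ nonsingular diagonal}\}$$
is equally relevant. It is the one estimated in the application experiments of [2].

Berljafa and Güttel [2] proposed to steer each solve with a cheap prediction of the next basis vector. Their main estimate [2, Theorem 3.4] concerns the sequential algorithm with scaled prediction errors of norm at most $\varepsilon_j<1$. It places the singular values of $W$ between $\prod_j(1-\varepsilon_j)$ and $\prod_j(1+\varepsilon_j)$, whence
$$\kappa(W)\le\prod_{j=1}^m\frac{1+\varepsilon_j}{1-\varepsilon_j}.\tag{1.1}$$
They give no such bound for the parallel algorithm. In [2, section 6] they ask which parallel strategy minimizes $\kappa(W)$, and how small the minimum can be.

The effect of appending one column to a basis has since been studied by Güttel and Simunec [8, section 4] and by Lotfi, Langou, and Meysami [11]. Building on [10], the latter obtain a product bound for normalized columns [11, Corollaries 7.3 and 7.5], which in the present setting is the square root of (1.1). Lund and Schweitzer [12] compare the angles between new vectors and the current space for variants of the extended Krylov method. In both product bounds the errors accumulate to first order, through $\sum_j\varepsilon_j$.

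Our main result, Theorem 3.2, shows that the accumulation is of second order. With
$$\varepsilon=\max_j\varepsilon_j,\qquad\Delta=\prod_{j=1}^m(1-\varepsilon_j^2)^{-1/2},\qquad h(\Delta)=\Delta+\sqrt{\Delta^2-1},\tag{1.2}$$
the hypotheses of (1.1) imply
$$\kappa_*(W)\le h(\Delta),\qquad\kappa(W)\le\sqrt{\frac{1+\varepsilon}{1-\varepsilon}}\;h(\Delta).$$
For every $A$, $b$, and pole sequence, the first bound is attained by suitable predictions. So are the new bounds that we give for $\sigma_{\min}(W)$ and $\sigma_{\max}(W)$. For example, if $m=64$ and $\varepsilon_j=0.3$, then (1.1) gives about $1.6\times10^{17}$, whereas we obtain $\kappa(W)<56$, and a value above $40$ does occur. The inequality for $\kappa_*$ is an application of a determinant bound of Merikoski et al. [13]. The bounds for the unscaled basis need a different argument.

Section 2 recalls continuation pairs and identifies the vectors that the near-optimal strategy can produce. Section 3 treats the sequential algorithm. In section 4 we answer the two questions on the parallel algorithm and extend the error analysis to it. Section 5 lists what remains open.

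## 2. The rational Arnoldi algorithm and continuation pairs

Norms of vectors and matrices are 2-norms. We number the basis vectors from zero, so that $w_j$ belongs to the pole $\xi_j$.

### 2.1. Continuation pairs

The indices $1,\dots,m$ are split into consecutive *batches* $J_1,\dots,J_n$, with pairwise distinct poles within each batch. The linear systems of one batch are solved simultaneously. In the sequential algorithm every batch has one element.

Let $j\in J_k$ and $s=s_k:=\min J_k-1$, and let $V$ be the current orthonormal basis of $\mathcal Q_s$. A *continuation pair* $(\eta/\rho,\mathbf t)$ produces
$$w_j=(\nu_jA-\mu_jI)^{-1}(\rho A-\eta I)V\mathbf t,$$
and is *admissible* if $w_j\notin\mathcal Q_s$. The vector $w_j$ lies in the space
$$\{(\nu_jA-\mu_jI)^{-1}\pi(A)q_s(A)^{-1}b:\pi\in\mathcal P_{s+1}\}=\mathcal Q_s\oplus\operatorname{span}\{z_j\},\tag{2.1}$$
where $z_j$ is a unit vector orthogonal to $\mathcal Q_s$. Up to its phase, $z_j$ is independent of all continuation pairs. We put $Z_k=[z_j]_{j\in J_k}$.

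If $|J_k|=p$, the polynomials $\prod_{i\in J_k\setminus\{j\}}(\nu_iz-\mu_i)$, $j\in J_k$, form a Lagrange basis of $\mathcal P_{p-1}$. Hence the spaces (2.1) of the batch sum to $\mathcal Q_{s+p}$. Consequently each $Z_k$ has full column rank, and the ranges of $b,Z_1,\dots,Z_n$ are mutually orthogonal.

### 2.2. Near-optimal continuation pairs

We recall the construction of [2, sections 3.1 and 4.2]. The algorithm maintains a *rational Arnoldi decomposition* (RAD) $AVK=VH$. This means that $V$ has full column rank and that $(H,K)$ is an unreduced upper Hessenberg pencil, with one more row than columns, whose subdiagonal quotients avoid $\Lambda(A)$. For any RAD and $(\rho,\eta)\ne(0,0)$, the matrix $\rho H-\eta K$ has full column rank [2, Lemma 2.2].

Let $P$ be the orthogonal projector onto $\mathcal Q_s^\perp$. Take an auxiliary admissible pair $(\hat\eta/\hat\rho,\hat{\mathbf t})$, and let $\tilde w_j$ be the vector it would produce. A *prediction* is an approximation $\hat w_j\notin\mathcal Q_s$ to $\tilde w_j$. Set
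$$\hat c_j=\|P\hat w_j\|,\qquad\hat v_j=P\hat w_j/\hat c_j,\qquad f_j=(\tilde w_j-\hat w_j)/\hat c_j.$$
The vector $f_j$ is the *scaled error* of [2, (3.12)].

With $\mathbf c=[V^*\hat w_j;\hat c_j]$, append the columns $\nu_j\mathbf c-\hat\rho\hat{\mathbf t}$ and $\mu_j\mathbf c-\hat\eta\hat{\mathbf t}$ to $K$ and $H$, padding with zeros, to obtain $\hat K$ and $\hat H$. An eigenpair $(\eta/\rho,x)$ of the upper square part of this pencil satisfies $(\rho\hat H-\eta\hat K)x=\hat\gamma e_{s+2}$ for some $\hat\gamma$. The *near-optimal pair* is $(\eta/\rho,\mathbf t)$, where $[\mathbf t;0]=\hat\gamma^{-1}(\nu_j\hat H-\mu_j\hat K)x$.

This construction succeeds for every prediction. Indeed, $\breve V=[V\ \ \hat v_j+f_j]$ satisfies $\breve V\mathbf c=\tilde w_j\notin\mathcal Q_s$. Hence $A\breve V\hat K=\breve V\hat H$ is an RAD, and so $\hat\gamma\ne0$. Applying the identity
$$(\rho A-\eta I)\breve V(\nu_j\hat H-\mu_j\hat K)=(\nu_jA-\mu_jI)\breve V(\rho\hat H-\eta\hat K)$$
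to $x$ shows, as in [2, Theorem 3.1], that the near-optimal pair produces
$$w_j=\hat v_j+f_j.\tag{2.2}$$

For our sharpness results we need to know exactly which vectors can arise in this way.

**Lemma 2.1.** *Let $0\le\varepsilon_j<1$ and fix any auxiliary admissible pair. Up to unimodular factors, the vectors produced by predictions with $\|f_j\|\le\varepsilon_j$ are precisely*
$$w_j=\gamma z_j+c,\qquad c\in\mathcal Q_s,\qquad(|\gamma|-1)^2+\|c\|^2\le\varepsilon_j^2.\tag{2.3}$$
*Up to nonzero factors, they are precisely*
$$z_j+c_j,\qquad c_j\in\mathcal Q_s,\qquad\|c_j\|\le\theta_j:=\varepsilon_j/\sqrt{1-\varepsilon_j^2}.\tag{2.4}$$

*Proof.* By (2.1) and (2.2) we have $w_j=\gamma z_j+c$ with $c=(I-P)f_j$ and $\gamma z_j=\hat v_j+Pf_j$. Thus $\bigl||\gamma|-1\bigr|\le\|Pf_j\|$, which gives (2.3).

Conversely, let $w$ be of the form (2.3), so that $\gamma\neq0$, and put $v=P\tilde w_j/\|P\tilde w_j\|$. After multiplying $w$ by a unimodular number we have $Pw=|\gamma|v$. Take $\hat c=\|P\tilde w_j\|/|\gamma|$ and $\hat w_j=\tilde w_j-\hat c(w-v)$. Then $P\hat w_j=\hat cv$. Hence $\hat v_j=v$ and $f_j=w-v$, so that $\|f_j\|\le\varepsilon_j$ and $w_j=w$.

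Finally, (2.3) implies $\|c\|\le\theta_j|\gamma|$, because
$$\theta_j^2|\gamma|^2-\varepsilon_j^2+(|\gamma|-1)^2=\frac{(|\gamma|-1+\varepsilon_j^2)^2}{1-\varepsilon_j^2}\ge0.$$
In the other direction, any vector (2.4) satisfies (2.3) after multiplication by $1-\varepsilon_j^2$. ∎

### 2.3. Column scaling

Let $L(x)=x-1-\log x\ge0$ for $x>0$. The following facts are essentially known. Parts (a) and (b) belong to the theory of optimal scaling (see, e.g., [4]), and (c) and (d) together give the bound of [13] for unit columns.

**Lemma 2.2.** *Let $X$ have at least two columns and full column rank, and let $\Delta\ge1$.*

*(a) If $y\ne0$ and $|x_i|\le|y_i|$ for all $i$, then $\kappa_*(X)\ge\|Xx\|/\|Xy\|$.*

*(b) If $\|Xe_1\|=1$, and $y\in\mathcal R(X)$ satisfies $X^*y=e_1$, then $\kappa_*(X)\ge h(\|y\|)$.*

*(c) If $X$ has unit columns whose distances to the spans of their predecessors have product at least $1/\Delta$, then $\sum_iL(\sigma_i(X)^2)\le2\log\Delta$.*

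*(d) If $L(x)+L(x')\le2\log\Delta$, then $\sqrt{x/x'}\le h(\Delta)$.*

*Proof.* (a) We have $\|Xx\|\le\sigma_{\max}(XD)\|D^{-1}x\|$ and $\|Xy\|\ge\sigma_{\min}(XD)\|D^{-1}y\|$, while $\|D^{-1}x\|\le\|D^{-1}y\|$.

(b) The angle $\vartheta$ between $Xe_1$ and the span of the other columns satisfies $\sin\vartheta=1/\|y\|$. Choose a unit vector $u$ in that span with $u^*Xe_1=\cos\vartheta$. Part (a), applied to the coefficient vectors of $Xe_1\pm u$, gives $\kappa_*(X)\ge\cot(\vartheta/2)=h(\|y\|)$.

(c) The trace of $X^*X$ equals its order, so the sum equals $-\log\det(X^*X)$. The determinant is the squared product of the distances.

(d) Since $L(\frac{x+x'}2)\ge0$, we have $L(x)+L(x')\ge2\log\frac{x+x'}{2\sqrt{xx'}}$. Hence $\sqrt{x/x'}+\sqrt{x'/x}\le2\Delta$. ∎

## 3. Sequential rational Arnoldi algorithm

In this section all batches are singletons, so that $s=j-1$ in step $j$. We use the notation (1.2).

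### 3.1. A scalar recurrence

Both extreme singular values are governed by one function. For $|e|<1$ and $\lambda>0$ with $e(\lambda-1)\ge0$, let
$$g(\lambda,e)=\begin{cases}(1+e)^2&\text{if }|\lambda-1|\le|e|,\\[1mm]\lambda+\dfrac{e^2\lambda}{\lambda-1}&\text{if }|\lambda-1|>|e|.\end{cases}$$
For $0\le e<1$, optimizing a quadratic in $t$ gives
$$\begin{aligned}g(\lambda,e)&=\max_{0\le t\le1}\{\lambda(1-t^2)+(t+e)^2\}&&(\lambda\ge1),\\g(\lambda,-e)&=\min_{0\le t\le1}\{\lambda(1-t^2)+(t-e)_+^2\}&&(0<\lambda\le1),\end{aligned}\tag{3.1}$$
where $x_+=\max\{x,0\}$. Both extrema are attained at $t_*=1$ if $|\lambda-1|\le e$, and at $t_*=e/|\lambda-1|$ otherwise. In the second line, $t_*\ge e$.

By (3.1), both expressions are nondecreasing in $\lambda$. The first is at least $\lambda$ and is nondecreasing in $e$. The second lies in $(0,\lambda]$ and is nonincreasing in $e$.

A single step can move $\lambda$ by an amount of order $e$. We therefore look for a function of $\lambda$ that grows only by order $e^2$. Let $\langle\lambda\rangle$ be the point of $[1-\varepsilon,1+\varepsilon]$ nearest to $\lambda$, and set
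$$\psi(\lambda)=L(\lambda/\langle\lambda\rangle),\qquad\text{so that}\qquad\psi'(\lambda)=1/\langle\lambda\rangle-1/\lambda.$$
This function vanishes on $[1-\varepsilon,1+\varepsilon]$ and increases away from that interval.

**Lemma 3.1.** *If $|e|\le\varepsilon$, $\lambda>0$, and $e(\lambda-1)\ge0$, then $\psi(g(\lambda,e))\le\psi(\lambda)-\log(1-e^2)$.*

*Proof.* The case $e=0$ is trivial. If $|\lambda-1|\le|e|$, replacing $\lambda$ by $1+e$ changes neither side. We may thus assume that $|\lambda-1|\ge|e|>0$, and then the second formula for $g$ is valid. The increment
$$d=g(\lambda,e)-\lambda=e^2+\frac{e^2}{\lambda-1}$$
lies between $0$ and $e(1+e)$, and $g(\lambda,e)/\lambda=1-e^2+d$.

For $x$ between $\lambda$ and $\lambda+d$ we have $\langle x\rangle\ge1+e$ if $e>0$, and $\langle x\rangle\le1+e$ if $e<0$. As $d$ has the sign of $e$, integrating $\psi'$ gives in both cases
$$\psi(\lambda+d)-\psi(\lambda)\le\frac d{1+e}-\log(1-e^2+d).$$
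The right-hand side is convex in $d$. At $d=0$ it equals $-\log(1-e^2)$. At $d=e(1+e)$ it equals $e-\log(1+e)$, which is no larger because $e\le-\log(1-e)$. ∎

### 3.2. Condition number of the Arnoldi basis

We are ready for the main result.

**Theorem 3.2.** *Let $W$ be generated from $\|b\|=1$ by the sequential rational Arnoldi algorithm with near-optimal continuation pairs, and let $\|f_j\|\le\varepsilon_j<1$ for $j=1,\dots,m$. Define $\lambda_0^\pm=1$ and $\lambda_j^\pm=g(\lambda_{j-1}^\pm,\pm\varepsilon_j)$. Then*
$$\sigma_{\min}(W)^2\ge\lambda_m^-,\qquad\sigma_{\max}(W)^2\le\lambda_m^+,\tag{3.2}$$
$$\kappa_*(W)\le h(\Delta),\tag{3.3}$$
$$\kappa(W)\le\sqrt{\frac{1+\varepsilon}{1-\varepsilon}}\;h(\Delta).\tag{3.4}$$
*For any $A$, $b$, and poles as in section 1, and any tolerances $\varepsilon_j\in[0,1)$, each of the three inequalities in (3.2)–(3.3) is an equality for some predictions satisfying $\|f_j\|\le\varepsilon_j$.*

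*Proof.* Let $W_j=[w_0\ \cdots\ w_j]$, $\alpha_j=\sigma_{\max}(W_j)^2$, and $\beta_j=\sigma_{\min}(W_j)^2$. Then $\alpha_0=\beta_0=1$ and $0<\beta_j\le1\le\alpha_j$.

*Proof of (3.2).* Fix $j\ge1$, and choose the phase of $z_j$ so that $\gamma>0$ in (2.3). Then $\|w_j-z_j\|\le\varepsilon_j$. For a unit vector $y\in\mathcal Q_j$, let $y'$ be its orthogonal projection onto $\mathcal Q_{j-1}$ and let $t=|z_j^*y|$. We have
$$\|W_j^*y\|^2=\|W_{j-1}^*y'\|^2+|w_j^*y|^2,\qquad\bigl||w_j^*y|-t\bigr|\le|(w_j-z_j)^*y|.\tag{3.5}$$
(This splitting is familiar from incremental condition estimation [3].) Moreover, $\|W_{j-1}^*y'\|^2$ lies between $\beta_{j-1}(1-t^2)$ and $\alpha_{j-1}(1-t^2)$.

Apply this to orthonormal left singular vectors $y^+,y^-$ of $W_j$ belonging to its largest and smallest singular values, and put $e_j^\pm=|(w_j-z_j)^*y^\pm|$. By (3.1) and Bessel's inequality,
$$\alpha_j\le g(\alpha_{j-1},e_j^+),\qquad\beta_j\ge g(\beta_{j-1},-e_j^-),\qquad(e_j^+)^2+(e_j^-)^2\le\varepsilon_j^2.\tag{3.6}$$
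Induction and the monotonicity of $g$ now yield (3.2).

*Proof of (3.4).* The last inequality in (3.6) says that the two extreme singular values must share the error of step $j$. It implies $(1-(e_j^+)^2)(1-(e_j^-)^2)\ge1-\varepsilon_j^2$. Hence, by (3.6) and Lemma 3.1,
$$\psi(\alpha_j)+\psi(\beta_j)\le\psi(\alpha_{j-1})+\psi(\beta_{j-1})-\log(1-\varepsilon_j^2).$$
Summing over $j$ gives $L(\alpha_m/\langle\alpha_m\rangle)+L(\beta_m/\langle\beta_m\rangle)\le2\log\Delta$. Lemma 2.2(d) then shows that
$$\frac{\alpha_m}{\beta_m}\le\frac{\langle\alpha_m\rangle}{\langle\beta_m\rangle}\,h(\Delta)^2\le\frac{1+\varepsilon}{1-\varepsilon}\,h(\Delta)^2.$$

*Proof of (3.3).* By (2.4), the distance from $w_j/\|w_j\|$ to $\mathcal Q_{j-1}$ is at least $(1+\theta_j^2)^{-1/2}=(1-\varepsilon_j^2)^{1/2}$. Apply Lemma 2.2(c) and (d) to the normalized basis.

*Equality in (3.2).* Fix one of the two signs, and suppose that $W_{j-1}$ has a unit left singular vector $u\in\mathcal Q_{j-1}$ with squared singular value $\lambda_{j-1}^\pm$. Let $t_*$ be the extremal point in (3.1) for $\lambda=\lambda_{j-1}^\pm$ and $e=\varepsilon_j$, and set
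$$y=\sqrt{1-t_*^2}\,u+t_*z_j,\qquad w_j=z_j\pm\varepsilon_jy.$$
By Lemma 2.1, some prediction with $\|f_j\|\le\varepsilon_j$ produces this $w_j$ up to an irrelevant phase. By (3.5),
$$\|W_j^*y\|^2=\lambda_{j-1}^\pm(1-t_*^2)+(t_*\pm\varepsilon_j)^2=\lambda_j^\pm.$$
In view of (3.2), the corresponding extreme squared singular value of $W_j$ equals $\lambda_j^\pm$. This completes the induction step.

*Equality in (3.3).* Start from $y_0=b$. By (2.4) we can make $w_j$ a nonzero multiple of $z_j-\theta_jy_{j-1}/\|y_{j-1}\|$. Set $y_j=y_{j-1}+\theta_j\|y_{j-1}\|z_j$. Inductively, $y_j\in\mathcal Q_j$, $W_j^*y_j=e_1$, and $\|y_j\|^2=(1+\theta_j^2)\|y_{j-1}\|^2$. Thus $\|y_m\|=\Delta$, and Lemma 2.2(b) gives $\kappa_*(W)\ge h(\Delta)$. ∎

To compare (3.4) with (1.1), write $\varepsilon_j=\tanh x_j$. The logarithms of the two bounds are
$$\max_jx_j+\operatorname{arcosh}\prod_j\cosh x_j\qquad\text{and}\qquad2\sum_jx_j,$$
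respectively. Since $\prod_j\cosh x_j\le\cosh\sum_jx_j$, the new bound is never larger, and it is strictly smaller once two tolerances are nonzero. Table 3.1 illustrates the difference.

*Table 3.1: Rounded values of the bounds for $\varepsilon_j=\varepsilon$.*

| $m$ | $\varepsilon$ | $\kappa$, by (1.1) | $\kappa$, by (3.4) | $\kappa_*$, by [11] | $\kappa_*$, exact worst case |
|---|---|---|---|---|---|
| 16 | 0.3 | $2.0\times10^4$ | 5.46 | $1.4\times10^2$ | 4.00 |
| 64 | 0.3 | $1.6\times10^{17}$ | 55.7 | $4.0\times10^8$ | 40.9 |
| 100 | 0.1 | $5.2\times10^8$ | 3.28 | $2.3\times10^4$ | 2.97 |

As $\kappa\ge\kappa_*$ and $\Delta\le h(\Delta)\le2\Delta$, the theorem also settles the asymptotics of the unscaled worst case.

**Corollary 3.3.** *Given a sequence $(\varepsilon_j)$ in $[0,1)$, let $\bar\kappa_m$ be the supremum of $\kappa(W)$ under the hypotheses of Theorem 3.2. Then $(\bar\kappa_m)$ is bounded if and only if $\sum_j\varepsilon_j^2<\infty$. If $\varepsilon_j=\varepsilon$ for all $j$, then $\bar\kappa_m^{1/m}\to(1-\varepsilon^2)^{-1/2}$.*

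### 3.3. Structured predictions

For a bound independent of $m$, (1.1) requires a common tolerance of order $1/m$. Theorem 3.2 relaxes this to $1/\sqrt m$, and shows that error norms alone allow nothing better. If the errors come from a low-dimensional family of matrices, order $1/\log m$ is enough. Let $W=[v_0\ \cdots\ v_m]R$ be the thin QR factorization with positive diagonal.

**Proposition 3.4.** *In the setting of Theorem 3.2, suppose that $f_j=E_jv_{j-1}$, where the matrices $E_j$ satisfy $\|E_j\|\le\delta$ and span a space of dimension at most $d$. If*
$$\zeta:=\delta\bigl(1+\sqrt d\,\lceil\log_2(m+1)\rceil\bigr)<1,$$
*then $\kappa(W)\le(1+\zeta)/(1-\zeta)$.*

*Proof.* Let $F=[0\ f_1\ \cdots\ f_m]$. For a unit vector $y$, the vectors $E_j^*y$ lie in a space of dimension at most $d$. If $\Pi$ is the orthogonal projector onto that space, then
$$\|F^*y\|^2=\sum_j|v_{j-1}^*E_j^*y|^2\le\delta^2\sum_j\|\Pi v_{j-1}\|^2\le d\delta^2.$$
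By (2.2), $R$ and $[v_0\ \cdots\ v_m]^*F$ have the same strictly upper triangular part. Passing to this part increases the norm of a matrix of order $m+1$ by a factor of at most $\lceil\log_2(m+1)\rceil$. This classical fact [9] follows by bisecting the index set, splitting off the upper right block, and recursing on the two diagonal blocks. By (2.3), the diagonal entries of $R$ are within $\delta$ of $1$. Hence $\|R-I\|\le\zeta$. ∎

**Remark 3.5 (polynomial predictors).** Suppose that the auxiliary pairs are admissible with $V\hat{\mathbf t}=v_{j-1}$, and that $\hat w_j$ comes from $\ell$ steps of unpreconditioned FOM or GMRES with zero initial guess. Then $f_j=E_jv_{j-1}$ with
$$E_j=\hat c_j^{-1}\bigl[(\nu_jA-\mu_jI)^{-1}-\pi_j(A)\bigr](\hat\rho_jA-\hat\eta_jI),\qquad\pi_j\in\mathcal P_{\ell-1}.$$
These matrices are combinations of $I,A,\dots,A^\ell$ and the resolvents at the finite poles. Thus $d$ is at most $\ell+1$ plus the number of distinct poles, however often the poles are repeated.

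## 4. Parallel rational Arnoldi algorithm

We now allow arbitrary batches. In general $W$ can then no longer be made orthonormal [2, Proposition 4.1].

### 4.1. Optimal continuation pairs

Call an admissible pair *locally optimal* if it produces a multiple of $z_j$. By Lemma 2.1, exact predictions give such pairs. Each of them ignores the other poles of its batch. Nevertheless, coordinating the pairs can gain nothing beyond column scaling.

**Theorem 4.1.** *Fix $A$, $b$, the poles, and the batches, and let $\kappa_{\rm opt}=\max_k\kappa_*(Z_k)$. Every choice of admissible continuation pairs satisfies*
$$\kappa(W)\ge\kappa_*(W)\ge\kappa_{\rm opt}.$$
*Locally optimal pairs with suitably scaled continuation vectors give $\kappa(W)=\kappa_{\rm opt}$.*

*Proof.* Fix $k$ and a nonsingular diagonal matrix $D$. Projecting the columns of $WD$ with indices in $J_k$ onto $\mathcal Q_{s_k}^\perp$ gives $Z_kD'$, with $D'$ nonsingular and diagonal. Therefore $\sigma_{\max}(WD)\ge\sigma_{\max}(Z_kD')$.

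The earlier columns span $\mathcal Q_{s_k}$. So for every $x$ there is a vector $\tilde x$, containing $x$ as a subvector, with $WD\tilde x=Z_kD'x$. Therefore $\sigma_{\min}(WD)\le\sigma_{\min}(Z_kD')$, and $\kappa(WD)\ge\kappa_*(Z_k)$.

For the second statement, choose diagonal matrices $D_k$ with
$$\sigma_{\max}(Z_kD_k)=1,\qquad\sigma_{\min}(Z_kD_k)=1/\kappa_*(Z_k).\tag{4.1}$$
Scaled locally optimal pairs give $W=[b\ \ Z_1D_1\ \cdots\ Z_nD_n]$. The blocks have mutually orthogonal ranges, so $\kappa(W)=\kappa_{\rm opt}$. ∎

### 4.2. Locally near-optimal continuation pairs

We next bound the loss caused by inexact predictions. With $\theta_j$ from (2.4), define
$$\tau_k=\max_{x\ne0}\frac{\sum_{j\in J_k}\theta_j|x_j|}{\|Z_kx\|},\qquad\Delta=\prod_{k=1}^n(1+\tau_k^2)^{1/2},\qquad\omega=\max_k\Bigl(1+\sum_{j\in J_k}\theta_j^2\Bigr)^{1/2}.$$
For singleton batches this $\Delta$ agrees with (1.2). Let $x_-\le1\le x_+$ be the solutions of $L(x)=2\log\Delta$, and put $\Gamma(\Delta)=\sqrt{x_+/x_-}$. The inequalities $L(x)\ge-1-\log x$ and $L(x)\ge(\sqrt x-1)^2$ give
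$$\Gamma(1)=1,\qquad\Gamma(\Delta)\le\sqrt{\mathrm e}\,\Delta\bigl(1+\sqrt{2\log\Delta}\bigr).\tag{4.2}$$

**Theorem 4.2.** *Let each pole of each batch be processed with a near-optimal pair, and let $\|f_j\|\le\varepsilon_j<1$. Then*
$$\kappa_*(W)\le\omega\,\kappa_{\rm opt}\,\Gamma(\Delta).$$
*For any $A$, $b$, poles, and batches as in sections 1–2, and any tolerances $\varepsilon_j\in[0,1)$, some such predictions give $\kappa_*(W)\ge\max\{\kappa_{\rm opt},h(\Delta)\}$.*

*Proof.* By (2.4), after column scaling the $k$th batch is $Z_k+C_k$, where the columns of $C_k$ lie in $\mathcal Q_{s_k}$ and have norms at most $\theta_j$. Put $Y_0=b$ and $Y_k=(Z_k+C_k)D_k$, with $D_k$ from (4.1). Since $Z_k$ has unit columns, the entries of $D_k$ have modulus at most one. From $\|Y_kx\|^2=\|Z_kD_kx\|^2+\|C_kD_kx\|^2$ we therefore get
$$\kappa_{\rm opt}^{-1}\|x\|\le\|Y_kx\|\le\omega\|x\|,\tag{4.3}$$
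which also holds for $k=0$. Moreover, $\|C_kx\|\le\tau_k\|Z_kx\|$ for all $x$. Hence every unit vector in $\mathcal R(Y_k)$, $k\ge1$, has distance at least $(1+\tau_k^2)^{-1/2}$ from $\mathcal Q_{s_k}$.

Given coefficient blocks $x^{(0)},\dots,x^{(n)}$, write $Y_kx^{(k)}=\|Y_kx^{(k)}\|u_k$ with unit vectors $u_k\in\mathcal R(Y_k)$. By Lemma 2.2(c), all squared singular values of $[u_0\ \cdots\ u_n]$ lie in $[x_-,x_+]$. Thus
$$x_-\sum_k\|Y_kx^{(k)}\|^2\le\Bigl\|\sum_kY_kx^{(k)}\Bigr\|^2\le x_+\sum_k\|Y_kx^{(k)}\|^2.$$
Together with (4.3), this proves the upper bound.

For the lower bound we maintain a vector $y\in\mathcal Q_{s_k}$ with $b^*y=1$ that is orthogonal to $w_1,\dots,w_{s_k}$. Initially $y=b$. Let $x$ attain $\tau_k$ with $\|Z_kx\|=1$, and choose unimodular numbers $\phi_j$ with $\phi_jx_j=|x_j|$. By Lemma 2.1 we may take $c_j=-\theta_j\phi_jy/\|y\|$ for $j\in J_k$.

Let $y'\in\mathcal R(Z_k)$ solve $Z_k^*y'=-C_k^*y$. Then $y+y'$ is orthogonal to the new columns, and its inner products with the old columns are those of $y$. Furthermore,
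$$\|y'\|\ge|(Z_kx)^*y'|=|(C_kx)^*y|=\tau_k\|y\|.$$
Since $y'\perp y$, replacing $y$ by $y+y'$ multiplies its norm by at least $(1+\tau_k^2)^{1/2}$. After the last batch $\|y\|\ge\Delta$. Lemma 2.2(b) and Theorem 4.1 complete the proof. ∎

By (4.2), if $\omega$ and $\kappa_{\rm opt}$ stay bounded, the worst case of $\kappa_*(W)$ is $\Delta$ up to a factor $O(1+\sqrt{\log\Delta})$. Also, $\sigma_{\min}(Z_k)\ge\sigma_{\min}(Z_kD_k)\ge1/\kappa_{\rm opt}$, so the Cauchy–Schwarz inequality gives
$$2\log\Delta\le\sum_k\tau_k^2\le\kappa_{\rm opt}^2\sum_j\theta_j^2.$$
Tolerances with $\theta_j\le1/(\kappa_{\rm opt}\sqrt m)$ therefore keep $\kappa_*(W)$ within an absolute constant factor of the optimum.

### 4.3. The least attainable condition number

It remains to ask how small $\kappa_{\rm opt}$ can be for given poles. Singular value decay in Cauchy-like and Krylov matrices is commonly estimated through their displacement structure; see [1]. For contractions we obtain the exact constant.

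For a batch $J_k$ with all $|\xi_j|>1$, let $a_j=1/\bar\xi_j$ and define
$$B(z)=\prod_{j\in J_k}\frac{z-a_j}{1-\bar a_jz},\qquad G=\left[\frac{|B'(a_i)B'(a_j)|^{-1/2}}{1-a_i\bar a_j}\right]_{i,j\in J_k},\qquad M_k=\|G\|.$$

We use two classical results. By Pick's theorem [6, Chapter I, section 2], if the matrix $[(1-t_i\bar t_j)/(1-a_i\bar a_j)]$ is positive semidefinite, then some finite Blaschke product $\Theta$ satisfies $\Theta(a_j)=t_j$ for all $j$. By von Neumann's inequality [15], $\|\Theta(T)\|\le1$ whenever $\|T\|\le1$. The symmetry (4.5) below is an instance of the complex symmetry studied by Garcia and Putinar [5]. The extremal matrix is the standard compressed shift; see [7].

**Theorem 4.3.** *If $\|A\|\le1$ and $|\xi_j|>1$ for all $j\in J_k$, then $\kappa_*(Z_k)\ge M_k$. If all poles lie outside the closed unit disk, then there are a contraction $A\in\mathbb C^{m+1,m+1}$ and a unit vector $b$, as in section 1, for which equality holds in every batch. For such poles, the minimum of $\kappa(W)$ over all contractions, starting vectors, and admissible continuation pairs is therefore $\max_kM_k$.*

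*Proof.* Write $s=s_k$, $M=M_k$, and $\chi_j(z)=1/(1-\bar a_jz)$.

*Step 1: compression.* Let $u\ne0$ span the orthogonal complement of $\mathcal Q_s$ in $\{\pi(A)q_s(A)^{-1}b:\pi\in\mathcal P_{s+1}\}$. By (2.1), the vector $(I-\bar a_jA)z_j$ belongs to the latter space. Let $P$ be the orthogonal projector onto $\mathcal Q_s^\perp$, and put $T=PAP$. Applying $P$ shows that $(I-\bar a_jT)z_j$ is a multiple of $u$. Since $\|T\|\le1$ and $|a_j|<1$,
$$z_j\ \text{is a nonzero multiple of}\ \chi_j(T)u,\qquad j\in J_k.\tag{4.4}$$

*Step 2: a symmetry of $G$.* In the Hardy space $H^2$ of the unit disk we have $\langle r,\chi_j\rangle=r(a_j)$. The Gram matrix of the $\chi_j$ has entries $S_{ij}=\langle\chi_j,\chi_i\rangle=1/(1-a_i\bar a_j)$. The functions $\ell_j(z)=B(z)/(B'(a_j)(z-a_j))$ lie in the span of the $\chi_i$ and satisfy $\ell_j(a_i)=\delta_{ij}$, so their Gram matrix is $S^{-1}$. As $|B|=1$ on the unit circle,
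$$(S^{-1})_{ij}=\langle\ell_j,\ell_i\rangle=\frac{\overline{S_{ij}}}{\overline{B'(a_i)}\,B'(a_j)}.$$
With $U=\operatorname{diag}(B'(a_j)/|B'(a_j)|)$, this reads
$$G^{-1}=U\overline GU^*.\tag{4.5}$$
Hence the extreme eigenvalues of $G$ are $M$ and $1/M$. If $Gx=Mx$ with $\|x\|=1$, then $y=U\bar x$ satisfies $Gy=y/M$. Since $|y_j|=|x_j|$, we have $y=\Omega x$ for a diagonal unitary matrix $\Omega$.

*Step 3: the lower bound.* Put $r_x=\sum_jx_j|B'(a_j)|^{-1/2}\chi_j$, and define $r_y$ likewise. Then $\|r_x\|^2=M$ and $\|r_y\|^2=1/M$. The matrix $G-M^{-2}\Omega G\Omega^*$ is positive semidefinite, and it is diagonally congruent to the Pick matrix of the data $t_j=\Omega_{jj}/M$. Let $\Theta$ be a finite Blaschke product interpolating these data. The reproducing property gives $\langle\Theta r_x,r_y\rangle=M^{-1}\langle r_x,r_x\rangle=1$. Therefore
$$\|\Theta r_x-Mr_y\|^2=M-2M+M=0.$$
Thus $Mr_y=\Theta r_x$ as rational functions, and von Neumann's inequality yields $M\|r_y(T)u\|\le\|r_x(T)u\|$. By (4.4) and Lemma 2.2(a), $\kappa_*(Z_k)\ge M$.

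*Step 4: equality.* Let $\mathcal H=\mathcal P_m/q_m\subset H^2$. Let $A$ be multiplication by $z$ followed by orthogonal projection onto $\mathcal H$, and let $b$ be the constant function $1$. Then $\|A\|\le1$, and $\pi(A)(1/q_m)=\pi/q_m$ for $\pi\in\mathcal P_m$. In particular $q_m(A)^{-1}b=1/q_m$. It follows that $b$ is cyclic and that $r(A)b=r$ for all $r\in\mathcal H$. Hence $\mathcal Q_s=\mathcal P_s/q_s$.

Put $\Phi(z)=z\prod_{i\le s}(z-a_i)/(1-\bar a_iz)$. The function $\Phi\chi_j$ lies in the space (2.1). It is orthogonal to each $r\in\mathcal Q_s$, because on the unit circle $\Phi\chi_j\bar r$ agrees with a function that is analytic on the closed disk and vanishes at $0$. So $z_j$ is a multiple of $\Phi\chi_j$. Since $|\Phi|=1$ on the circle, some column scaling of $Z_k$ has Gram matrix $G$, and its condition number is $M$. The last assertion now follows from Theorem 4.1. ∎

The same compression shows that, for poles at a fixed distance from the disk, no strategy avoids exponential growth in the batch size.

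**Corollary 4.4.** *Let $\|A\|\le1$, and let some batch consist of $p$ poles with $|\xi_j|\ge\varrho>1$. Then $\kappa_*(W)\ge\varrho^{p-1}$ for all admissible continuation pairs, and the constant $\varrho^{p-1}$ cannot be increased.*

*Proof.* Expand $r=z^{p-1}/\prod_j(1-\bar a_jz)$ as $\sum_jy_j\chi_j$. The map $r\mapsto(r-r(0))/z$ multiplies $\chi_j$ by $\bar a_j$. Applying it $p-1$ times gives $r/z^{p-1}=\sum_j\bar a_j^{p-1}y_j\chi_j$.

With $x_j=(\varrho\bar a_j)^{p-1}y_j$ and $X=[\chi_j(T)u]_j$, we have $|x_j|\le|y_j|$ and $T^{p-1}Xx=\varrho^{p-1}Xy$. The bound follows from Lemma 2.2(a), (4.4), and Theorem 4.1.

For $p$ equispaced poles on the circle $|\xi|=\varrho$, the matrix $S$ is circulant, with eigenvalues $p\varrho^{-2i}/(1-\varrho^{-2p})$ for $0\le i<p$. If every batch uses these poles, the matrix of Step 4 has $\kappa_{\rm opt}=\varrho^{p-1}$. ∎

**Remark 4.5 (dissipative matrices).** Suppose that $A+A^*$ is negative semidefinite and that $\operatorname{Re}\xi_j>0$. Replacing $A$ by the contraction $(I+A)(I-A)^{-1}$ and $\xi_j$ by $(1+\xi_j)/(1-\xi_j)$ leaves the spaces $\mathcal Q_s$ and (2.1) unchanged. The lower bounds of this subsection therefore apply with the transformed poles.

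## 5. Summary and future work

For the sequential algorithm with scaled prediction errors below one, Theorem 3.2 replaces both singular value bounds of [2, Theorem 3.4] by the best possible ones and gives the exact worst case of $\kappa_*(W)$. For a common tolerance $\varepsilon$, the worst-case growth factor of $\kappa(W)$ per step is $(1-\varepsilon^2)^{-1/2}$, in place of $(1+\varepsilon)/(1-\varepsilon)$. For the parallel algorithm, Theorem 4.1 identifies optimal continuation pairs, Theorem 4.2 accounts for inexact predictions, and Theorem 4.3 gives the least condition number attainable for contractions with poles outside the closed unit disk.

Some questions remain. We have determined the worst case of the unscaled $\kappa(W)$ only up to the factor $\sqrt{(1+\varepsilon)/(1-\varepsilon)}$, and the two bounds in Theorem 4.2 do not coincide. Our extremal predictions are constrained only by their error norms, so a particular inner solver may behave better, as Proposition 3.4 indicates. Finally, $\max_kM_k$ is computable from the poles alone, and it would be of interest to test it as a criterion for distributing poles among batches.
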